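# A short proof of consistency for presmoothing estimators in the Cox mixture cure model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cox mixture cure model, the baseline cumulative hazard is unbounded unless the survival time of the uncured subjects has an atom at the end of its support. Musta, Patilea and Van Keilegom proved that their presmoothing estimators are strongly consistent whether or not this atom is present. Their proof truncates the data and then controls the effect of the truncation. We prove the same theorem, under weaker assumptions, without truncation. The likelihood is parametrized by the monotone function that appears in the denominator of the Breslow estimator. A deterministic bound in terms of ranks then makes the log-likelihood uniformly integrable, so that a single passage to the limit suffices.

**Keywords:** Cox model, cure models, presmoothing, strong consistency, survival analysis.

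## 1. Introduction

When part of a population is immune to the event under study, right censoring hides which subjects belong to that part. Mixture cure models, which go back to [1, 2], describe such data through the probability of being susceptible (the incidence) and the survival distribution of the susceptible subjects (the latency). A parametric incidence combined with a Cox latency is a standard choice. For the logistic/Cox model, maximum likelihood algorithms were developed in [10, 11] and large sample theory in [4, 6].

Musta, Patilea and Van Keilegom [8] proposed to fit the incidence first, from a nonparametric estimator of the cure probability, and then to maximize the likelihood over the latency parameters alone. Their main theoretical result, Theorem 2 in [8], is the strong consistency of the resulting latency estimators. In contrast to [6], it does not require an atom at the end of the support of the latency distribution. Its proof rests on five supplementary lemmas and a family of truncated models. The closest earlier result that we know of is due to Hou, Chambers and Xu [5]. They prove consistency of the joint maximum likelihood estimator in a logistic/Cox model with an unbounded cumulative hazard and left truncation.

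Here we give a short and self-contained proof of the theorem of [8]. Its outline (compactness, comparison with the true parameter, information inequality) is that of Wald [12], adapted to hazard models by Murphy [7] and followed in [5, 6, 8]. The simplification has two sources. We apply Helly's theorem to the denominator of the estimated hazard, which is bounded and monotone. We also show that the whole log-likelihood, once centered, is bounded in $L^2$ of the empirical distribution. This second step starts from a bound on the jumps of the estimator that already appears in the proof of Lemma 5 of [8].

Sections 2 and 3 recall the model and the estimators. Section 4 states the results, and Section 5 compares the argument with the earlier ones. All proofs are in Section 6.

## 2. Model description

Let $B\in\{0,1\}$ indicate that a subject is uncured. The survival time $T$ equals $T_0$ if $B=1$ and $\infty$ if $B=0$, where $T_0$ has support $[0,\tau_0]$ and $0<\tau_0<\infty$. Let $C$ be a finite censoring time, and let $X\in\mathcal X\subset\mathbb R^p$ and $Z\in\mathbb R^q$ be covariates. We observe $n$ independent copies of $(Y,\Delta,X,Z)$, where $Y=\min(T,C)$ and $\Delta=\mathbf 1_{\{T\le C\}}$.

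As in [8], we suppose that $T_0\perp(C,X)\mid Z$ and $B\perp(C,T_0,Z)\mid X$, with a parametric incidence and a Cox latency. Thus $B$ and $T_0$ are independent given $(C,X,Z)$, and

$$
\mathbb P(B=1\mid C,X,Z)=\phi(\gamma_0,X),\qquad 
\mathbb P(T_0>t\mid C,X,Z)=\exp\{-\Lambda_0(t)e^{\beta_0'Z}\},\quad t<\tau_0. \tag{1}
$$

Here $\gamma_0\in G\subset\mathbb R^p$ and $\beta_0\in\mathcal B\subset\mathbb R^q$. We set $\Lambda_0(\tau_0)=\lim_{t\uparrow\tau_0}\Lambda_0(t)$, which is finite exactly when $T_0$ has an atom at $\tau_0$. The cure probability is $\pi_0(x)=1-\phi(\gamma_0,x)$, and the incidence parameter is assumed identifiable:

$$
\phi(\gamma,X)=\phi(\gamma_0,X)\ \text{ a.s.}\quad\Longrightarrow\quad\gamma=\gamma_0. \tag{2}
$$

## 3. Presmoothing estimation for the parametric/Cox model

*Step 1.* Given a preliminary estimator $\hat\pi$ of $\pi_0$, let $\hat\gamma_n$ be any maximizer over $G$ of

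$$
\frac1n\sum_{i=1}^n\Big[\{1-\hat\pi(X_i)\}\log\phi(\gamma,X_i)+\hat\pi(X_i)\log\{1-\phi(\gamma,X_i)\}\Big]. \tag{3}
$$

*Step 2.* Put $J=\mathbf 1_{\{Y<\tau_0\}}$ and $D=\Delta J$, and summarize an observation by $V=(Y,\Delta,J,Z,\phi(\cdot,X))$. Throughout, a term multiplied by a vanishing indicator is zero. Define

$$
\begin{aligned}
\ell(V;\beta,\Lambda,\gamma)={}&D\beta'Z+\Delta\big\{\log\phi(\gamma,X)-\Lambda(Y)e^{\beta'Z}\big\}\\
&+(1-\Delta)\log\Big\{1-\phi(\gamma,X)+J\phi(\gamma,X)\exp\big(-\Lambda(Y)e^{\beta'Z}\big)\Big\}.
\end{aligned} \tag{4}
$$

With $\Lambda\{t\}$ denoting the jump of $\Lambda$ at $t$, the log-likelihood is

$$
l_n(\beta,\Lambda,\gamma)=\frac1n\sum_{i=1}^n\big[D_i\log\Lambda\{Y_i\}+\ell(V_i;\beta,\Lambda,\gamma)\big]. \tag{5}
$$

Let $(\hat\beta_n,\hat\Lambda_n)$ be any maximizer of $l_n(\beta,\Lambda,\hat\gamma_n)$ over $\beta\in\mathcal B$ and the step functions $\Lambda(t)=\sum_{i:D_i=1}a_i\mathbf 1_{\{Y_i\le t\}}$ with $a_i>0$.

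For computation, [8] follows [11] in imposing the *zero-tail constraint*, which treats the subjects censored after the largest event time $Y_{(m)}$ as cured. This replaces $J$ by $J\mathbf 1_{\{Y\le Y_{(m)}\}}$ in the second line of (4). We cover both versions of the estimator.

## 4. Asymptotic results

### 4.1. The difficulty at the end of the support

If $T_0$ has an atom at $\tau_0$, a positive fraction of the uncured subjects remains at risk until $\tau_0$. The estimator $\hat\Lambda_n$ then stays bounded and all its jumps are of order $1/n$. Without the atom, the last jumps need not be small, and neither $\hat\Lambda_n(Y_i)$ nor $\log(n\hat\Lambda_n\{Y_i\})$ stays bounded. For this reason [8] stops the data at a time $\tau^*<\tau_0$ and estimates what is lost.

However, at the $k$th largest event time at least $k$ subjects known to be uncured are at risk. Both quantities are therefore bounded by a constant multiple of $1+\log(n/k)$. Since $u\mapsto 1-\log u$ is square integrable on $(0,1)$, they are uniformly integrable, and this is enough for taking limits.

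### 4.2. Consistency

We use the following conditions.

- **(A1)** The sets $G$ and $\mathcal B$ are compact. The map $\gamma\mapsto\phi(\gamma,x)$ is continuous for each $x$, and $0<\inf_{G\times\mathcal X}\phi\le\sup_{G\times\mathcal X}\phi<1$.
- **(A2)** $\sup_{x\in\mathcal X}|\hat\pi(x)-\pi_0(x)|\to0$ almost surely.
- **(A3)** $Z$ is bounded and $\operatorname{Var}(Z)$ has full rank.
- **(A4)** $\Lambda_0$ is finite, continuous and strictly increasing on $[0,\tau_0)$, with $\Lambda_0(0)=0$.
- **(A5)** For each $t<\tau_0$, $\mathbb P(C\ge t\mid Z)>0$ almost surely.

**Theorem 1.** *Under (A1)–(A2), $\hat\gamma_n\to\gamma_0$ almost surely.*

**Theorem 2.** *Suppose that (A1)–(A5) hold, and define $(\hat\beta_n,\hat\Lambda_n)$ with or without the zero-tail constraint. With probability one, $\hat\beta_n\to\beta_0$ and*

$$
\sup_{t\in[0,\tau^*]}|\hat\Lambda_n(t)-\Lambda_0(t)|\to0
$$

*for every $\tau^*\le\tau_0$ such that $\mathbb P(Y\ge\tau^*,\Delta=1)>0$.*

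Every $\tau^*<\tau_0$ satisfies the last condition. So does $\tau^*=\tau_0$ when events are observed at $\tau_0$ with positive probability.

### 4.3. Verification of the assumptions in the original setting

These statements contain Theorems 1 and 2 of [8], whose conditions are labelled (AC1)–(AC7).

- Condition (A1) follows from (AC2)–(AC4), which require compact parameter sets, Hölder continuity of $\phi$ in $\gamma$, and the two bounds on $\phi$. The upper bound in (AC4) is misprinted with infima. It is used with suprema in the proofs of [8], and is stated that way in condition (C4) of [9].
- Condition (A2) is (AC1).
- Condition (A3) follows from the boundedness of the covariates, (AC5), and the standing rank assumption of [8].
- Condition (A4) follows from (AC6), which asks for a positive continuous baseline hazard.
- Condition (A5) follows from (AC7). That condition requires the conditional distribution function of $C$ to be continuous on $[0,\tau_0]$, with difference quotients bounded away from zero.

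The condition on $\tau^*$ in [8] is $\inf_z\mathbb P(Y\ge\tau^*,\Delta=1\mid Z=z)>0$, which implies ours. Finally, (5) differs from criterion (14) of [8] in two harmless ways. It includes the term $\Delta\log\phi$, which does not involve $(\beta,\Lambda)$. It also treats a subject censored exactly at $\tau_0$ as cured, and such censoring has probability zero under (AC7).

## 5. Discussion

The proof in [8] first identifies the parameters in each truncated model (Lemma 2 there). It bounds $\hat\Lambda_n$ on compact subintervals (Lemma 3) and proves convergence of the truncated likelihoods with the help of results from [6] (Lemma 4). It then bounds the discarded part of the likelihood using a ratio limit theorem for empirical distributions (Lemma 5). Lastly, it obtains a Kullback–Leibler separation that is uniform in the truncation point (Lemma 6).

The argument below has no truncation point, so the truncated models, the bound on the discarded part and the uniform separation are all unnecessary. The separation step uses the lower bound on the censoring density in (AC7), and this bound is no longer needed.

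The proofs in both [5] and [8] also establish separately the convergence of an auxiliary estimator $\tilde\Lambda_n$, and then study the ratio $d\hat\Lambda_n/d\tilde\Lambda_n$. We need neither step. Convergence of the denominators gives convergence of the cumulative hazards and of their rescaled jumps at once, and one lemma handles both sides of the likelihood inequality. We do use monotonicity of the denominator, which fails under the left truncation allowed in [5].

Presmoothing enters the proof of Theorem 2 only through $\hat\gamma_n\to\gamma_0$. The theorem therefore holds for any strongly consistent first step with values in $G$. We do not address asymptotic normality, which [8] proves for the latency estimators when there is an atom at $\tau_0$.

## 6. Appendix

### 6.1. An almost sure representation

Besides the theorems of Glivenko–Cantelli and Helly, we use two textbook facts about a separable metric space.

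- The empirical laws of an i.i.d. sequence converge weakly to the common law, almost surely (Varadarajan; [3], Theorem 11.4.1).
- Weakly convergent laws can be realized by almost surely convergent random elements on one probability space (Skorokhod; [3], Theorem 11.7.2).

By (A1), $V$ takes values in the separable space $\mathbb R^{q+3}\times\mathcal C(G)$, where $\mathcal C(G)$ is the space of continuous functions on $G$ with the supremum norm. Hence, for almost every data sequence, an auxiliary probability space $(\Omega^*,\mathbb P^*)$ carries random elements

$$
V_n^*=(Y_n^*,\Delta_n^*,J_n^*,Z_n^*,\phi_n^*)\ \longrightarrow\ V^*=(Y^*,\Delta^*,J^*,Z^*,\phi^*)\qquad\mathbb P^*\text{-a.s.}, \tag{6}
$$

where $V_n^*$ has the empirical law of $V_1,\dots,V_n$ and $V^*$ has the law of $V$. Sample averages thus become expectations under $\mathbb P^*$. The indicators $\Delta_n^*$, $J_n^*$ and $D_n^*=\Delta_n^*J_n^*$ are eventually equal to their limits. Moreover, $\phi_n^*(\gamma_n)\to\phi^*(\gamma)$ whenever $\gamma_n\to\gamma$.

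From now on we fix a data sequence for which (6) and the convergence in (A2) hold. The estimators are then nonrandom.

### 6.2. Proof of Theorem 1

Let $\gamma\in G$ be the limit of a subsequence of $\hat\gamma_n$. Criterion (3) is at least as large at $\hat\gamma_n$ as at $\gamma_0$. Its logarithms are bounded by (A1), so replacing $\hat\pi$ by $\pi_0$ changes it by $o(1)$, uniformly on $G$. By (6) and bounded convergence,

$$
\mathbb E\left[\phi(\gamma_0,X)\log\frac{\phi(\gamma,X)}{\phi(\gamma_0,X)}+\{1-\phi(\gamma_0,X)\}\log\frac{1-\phi(\gamma,X)}{1-\phi(\gamma_0,X)}\right]\ge0.
$$

The integrand is minus the Kullback–Leibler divergence between two Bernoulli laws, so it is negative unless $\phi(\gamma,X)=\phi(\gamma_0,X)$. Hence $\gamma=\gamma_0$ by (2). As $G$ is compact, $\hat\gamma_n\to\gamma_0$. $\square$

### 6.3. Technical lemmas

Using (A1) and (A3), choose $c\in(0,1)$ such that $c\le\phi\le1-c$, and $c\le e^{\beta'z}\le1/c$ for all $\beta\in\mathcal B$ and all $z$ in the support of $Z$. For $t\in[0,\tau_0]$ let

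$$
H(t)=\mathbb P(Y\le t,D=1),\qquad Q(t)=\mathbb P(Y\ge t,\Delta=1),\qquad R_0(t)=\mathbb E\big[Be^{\beta_0'Z}\mathbf 1_{\{Y\ge t\}}\big].
$$

By (1) and Fubini's theorem, for $t<\tau_0$,

$$
R_0(t)=\mathbb E\Big[\phi(\gamma_0,X)e^{\beta_0'Z}\exp\{-\Lambda_0(t)e^{\beta_0'Z}\}\mathbf 1_{\{C\ge t\}}\Big],\qquad H(t)=\int_0^tR_0\,d\Lambda_0. \tag{7}
$$

By definition $H$ has no mass at $\tau_0$, so it is continuous on $[0,\tau_0]$. By (A4)–(A5), we have $R_0(t)>0$ and $Q(t)\ge H(\tau_0)-H(t)>0$ for every $t<\tau_0$.

Let $H_n$ and $Q_n$ be the empirical versions of $H$ and $Q$. After discarding a further null set of data sequences, we may assume that:

- $Q_n\to Q$ uniformly;
- the $Z_i$ lie in the support of $Z$;
- no event time exceeds $\tau_0$, and those below $\tau_0$ are distinct.

Let $\mathcal R_n$ be the set of nonincreasing functions $R$ on $[0,\tau_0]$ with $cQ_n\le R\le1/c$. Define $\mathcal R$ in the same way, with $Q$ in place of $Q_n$. Put

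$$
\Lambda_{n,R}(t)=\int_{[0,t]}\frac{dH_n}{R}\quad(R\in\mathcal R_n),\qquad\qquad\Lambda_R(t)=\int_0^t\frac{dH}{R}\quad(R\in\mathcal R).
$$

Since $\Delta\le B$, we have $R_0\in\mathcal R$, and (7) gives $\Lambda_{R_0}=\Lambda_0$.

When $D_i=1$, the jump of $\Lambda_{n,R}$ at $Y_i$ is $1/\{nR(Y_i)\}$. Adding to the log-likelihood a term that does not involve the parameters, we obtain

$$
\begin{aligned}
M_n(\beta,R,\gamma)&:=l_n(\beta,\Lambda_{n,R},\gamma)+H_n(\tau_0)\log n\\
&\;=\frac1n\sum_{i=1}^n\big[\ell(V_i;\beta,\Lambda_{n,R},\gamma)-D_i\log R(Y_i)\big].
\end{aligned} \tag{8}
$$

The population counterpart of the summand is

$$
m_{\beta,R,\gamma}(V)=\ell(V;\beta,\Lambda_R,\gamma)-D\log R(Y).
$$

The first lemma is the usual likelihood equation (see [6] and equation (16) of [8]), of which we keep only the shape.

**Lemma 1.** *A maximizer $(\hat\beta_n,\hat\Lambda_n)$ exists, and every maximizer satisfies $\hat\Lambda_n=\Lambda_{n,\hat R_n}$ for some $\hat R_n\in\mathcal R_n$.*

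*Proof.* The criterion is continuous in $\beta$ and in the jumps $a_i>0$. It is at most

$$
\log(1/c)+\frac1n\sum_{i:D_i=1}(\log a_i-ca_i),
$$

which tends to $-\infty$ if some $a_i$ tends to $0$ or $\infty$. Since $\mathcal B$ is compact, the maximum is attained. At a maximizer the derivative in each $a_i$ vanishes, which gives $1/a_i=n\hat R_n(Y_i)$ with

$$
\hat R_n(t)=\frac1n\sum_{j=1}^nw_je^{\hat\beta_n'Z_j}\mathbf 1_{\{Y_j\ge t\}},\qquad w_j=\Delta_j+(1-\Delta_j)\frac{\phi_js_j}{1-\phi_j+\phi_js_j}.
$$

Here $\phi_j=\phi(\hat\gamma_n,X_j)$ and $s_j=J_j\exp\{-\hat\Lambda_n(Y_j)e^{\hat\beta_n'Z_j}\}$. As $\Delta_j\le w_j\le1$, the function $\hat R_n$ belongs to $\mathcal R_n$. $\square$

**Lemma 2.** *Let $(\beta_n,R_n,\gamma_n)\in\mathcal B\times\mathcal R_n\times G$. Suppose that, along a subsequence, $\beta_n\to\beta$, $\gamma_n\to\gamma$, and $R_n\to R$ pointwise on $[0,\tau_0]$. Then $R\in\mathcal R$ and, along this subsequence,*

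*(i) $\Lambda_{n,R_n}\to\Lambda_R$ uniformly on $[0,\tau^*]$ whenever $Q(\tau^*)>0$;*

*(ii) $m_{\beta,R,\gamma}(V)$ is integrable and $M_n(\beta_n,R_n,\gamma_n)\to\mathbb E\,m_{\beta,R,\gamma}(V)$.*

*Proof.* Since $Q_n\to Q$, we have $R\in\mathcal R$. Write $\Lambda_n=\Lambda_{n,R_n}$.

The function $R$ has countably many discontinuities and $H$ is continuous. So, almost surely on $\{D^*=1\}$, the point $Y^*$ lies in $(0,\tau_0)$ and $R$ is continuous there. For small $\epsilon>0$ and large $n$, the value $R_n(Y_n^*)$ lies between $R_n(Y^*+\epsilon)$ and $R_n(Y^*-\epsilon)$. Hence

$$
R_n(Y_n^*)\to R(Y^*)>0\qquad\mathbb P^*\text{-a.s. on }\{D^*=1\}. \tag{9}
$$

(i) For $t\le\tau^*$, (6), (9) and the continuity of $H$ give

$$
\Lambda_n(t)=\mathbb E^*\left[\frac{D_n^*\mathbf 1_{\{Y_n^*\le t\}}}{R_n(Y_n^*)}\right]\longrightarrow\mathbb E^*\left[\frac{D^*\mathbf 1_{\{Y^*\le t\}}}{R(Y^*)}\right]=\Lambda_R(t).
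$$

Bounded convergence applies because the integrand is at most $1/\{cQ_n(\tau^*)\}$, which has a finite limit. The functions $\Lambda_n$ are monotone and $\Lambda_R$ is continuous on $[0,\tau^*]$, so the convergence is uniform.

(ii) By (8), $M_n(\beta_n,R_n,\gamma_n)=\mathbb E^*\xi_n$, where

$$
\xi_n=\ell(V_n^*;\beta_n,\Lambda_n,\gamma_n)-D_n^*\log R_n(Y_n^*).
$$

We show that $\xi_n$ converges almost surely and is bounded in $L^2(\mathbb P^*)$.

The cumulative hazard enters (4) only when $J=1$ or $\Delta=1$. On $\{J^*=1\}$, part (i) with $\tau^*\in(Y^*,\tau_0)$ gives $\Lambda_n(Y_n^*)\to\Lambda_R(Y^*)$. The event $\{J^*=0,\Delta^*=1\}$ has probability $Q(\tau_0)$, and on it $Y_n^*=Y^*=\tau_0$ eventually. Either this event is null, or (i) applies with $\tau^*=\tau_0$ and gives the same convergence. Together with (6) and (9), this shows that $\xi_n\to m_{\beta,R,\gamma}(V^*)$ almost surely.

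For the $L^2$ bound, fix $n$ and relabel the sample so that the uncensored observations come first, in decreasing order of $Y$. If observation $k$ is uncensored, then $Q_n(Y_k)\ge k/n$. The only ties among event times are at $\tau_0$, where $\Lambda_n$ does not jump. Therefore

$$
\frac{ck}{n}\le R_n(Y_k)\le\frac1c,\qquad\qquad\Lambda_n(Y_k)\le\sum_{j=k}^n\frac1{cj}\le\frac1c\Big(1+\log\frac nk\Big).
$$

The $k$th summand in (8) is thus at most $K\{1+\log(n/k)\}$ in absolute value, where $K=3\log(1/c)+c^{-2}$. The same holds when observation $k$ is censored, since its summand lies in $[\log c,0]$. Consequently,

$$
\mathbb E^*\xi_n^2\le\frac{K^2}{n}\sum_{k=1}^n\Big(1+\log\frac nk\Big)^2\le K^2\int_0^1(1-\log u)^2\,du=5K^2.
$$

So $(\xi_n)$ is uniformly integrable. Its limit is integrable and the expectations converge. $\square$

**Lemma 3.** *Let $\beta\in\mathcal B$ and $R\in\mathcal R$. Suppose that $m=m_{\beta,R,\gamma_0}(V)$ and $m_0=m_{\beta_0,R_0,\gamma_0}(V)$ are integrable, and that $\mathbb E\,m\ge\mathbb E\,m_0$. Then $\beta=\beta_0$ and $\Lambda_R=\Lambda_0$ on $[0,\tau_0]$.*

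*Proof.* Condition on $(C,X,Z)$, and write $\phi=\phi(\gamma_0,X)$ and $S(t)=\exp\{-\Lambda_R(t)e^{\beta'Z}\}$. On the values $(y,\delta)$ of $(Y,\Delta)$, let $\nu$ be the sum of three measures:

- $H(dy)$ on $\{y\le C,\ y<\tau_0,\ \delta=1\}$;
- a unit mass at $(C,0)$;
- a unit mass at $(\tau_0,1)$, included only if $C\ge\tau_0$.

We claim that $e^m$, viewed as a function of $(y,\delta)$, is a probability density with respect to $\nu$. The function $\Lambda_R$ is continuous, and finite on $[0,\tau_0)$. Hence, for $t\le\min(C,\tau_0)$, the integral of $e^m$ over $\{y\le t\}$ against the first part of $\nu$ is

$$
\int_0^t\phi\,e^{\beta'Z}S(y)\,\frac{H(dy)}{R(y)}=\phi\{1-S(t)\}. \tag{10}
$$

If $C<\tau_0$, the atom contributes $1-\phi+\phi S(C)$. If $C\ge\tau_0$, the two atoms contribute $1-\phi$ and $\phi S(\tau_0)$. The total mass is one in both cases, which proves the claim. Since $\Lambda_{R_0}=\Lambda_0$, the same computation and (1) show that $e^{m_0}$ is the true conditional density of $(Y,\Delta)$.

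It follows that $U=m-m_0$ satisfies $\mathbb E\,e^U\le1$. As $\mathbb E\,U\ge0$, the nonnegative variable $e^U-1-U$ has mean at most zero, so $U=0$ almost surely. The two conditional densities therefore define the same law, almost surely. By (10), for each $t\in(0,\tau_0)$,

$$
\Lambda_R(t)e^{\beta'Z}=\Lambda_0(t)e^{\beta_0'Z}\qquad\text{a.s. on }\{C\ge t\}.
$$

This identity involves only $Z$, so by (A5) it holds almost surely. Since $0<\Lambda_0(t)<\infty$, the variable $(\beta-\beta_0)'Z$ is constant, and (A3) gives $\beta=\beta_0$. Then $\Lambda_R=\Lambda_0$ on $[0,\tau_0)$, and also at $\tau_0$ by letting $t\uparrow\tau_0$. $\square$

### 6.4. Proof of Theorem 2

Consider first the estimator without the zero-tail constraint, and take $\hat R_n$ from Lemma 1. The function $\tilde R_n=\max(R_0,cQ_n)$ belongs to $\mathcal R_n$ and converges pointwise to $\max(R_0,cQ)=R_0$. The pair $(\beta_0,\Lambda_{n,\tilde R_n})$ is admissible in Step 2, so

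$$
M_n(\hat\beta_n,\hat R_n,\hat\gamma_n)\ge M_n(\beta_0,\tilde R_n,\hat\gamma_n). \tag{11}
$$

The functions $\hat R_n$ are monotone and uniformly bounded, and $\mathcal B$ is compact. By Helly's theorem, every subsequence has a further subsequence along which $\hat\beta_n\to\beta$ and $\hat R_n\to R$ pointwise, for some $\beta$ and $R$. Also $\hat\gamma_n\to\gamma_0$ by Theorem 1. Applying Lemma 2(ii) to both sides of (11), we get

$$
\mathbb E\,m_{\beta,R,\gamma_0}(V)\ge\mathbb E\,m_{\beta_0,R_0,\gamma_0}(V),
$$

with both variables integrable. Lemma 3 gives $\beta=\beta_0$ and $\Lambda_R=\Lambda_0$. By Lemma 2(i), along the further subsequence, $\hat\Lambda_n\to\Lambda_0$ uniformly on $[0,\tau^*]$ whenever $Q(\tau^*)>0$. The first subsequence was arbitrary, so the whole sequence converges.

Now impose the zero-tail constraint. Lemma 1 holds with the same proof, after multiplying $s_j$ by $\mathbf 1_{\{Y_j\le Y_{(m)}\}}$. Uniformly in the parameters, the constraint changes $l_n$ by at most

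$$
\log(1/c)\;\mathbb P^*\big(J_n^*=1,\ Y_n^*>Y_{(m)}\big).
$$

Since $Q_n(t)\to Q(t)>0$ for each $t<\tau_0$, we have $Y_{(m)}\to\tau_0$. By (6), almost surely either $J_n^*=0$ eventually or $Y_n^*\to Y^*<\tau_0$, so the displayed bound tends to zero. Thus (11) holds up to an $o(1)$ term, and the rest of the proof is unchanged. $\square$
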